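# TWO–STAGE KRIGING SEARCH: THE EXACT CONVERGENCE EXPONENT AND THE PRICE OF A MINIMUM SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The eTSSO algorithm alternates an expected improvement search with an Optimal Computing Budget Allocation (OCBA) stage, which judges each new point after only a few replications. We ask how this minimum sample size affects the convergence rate. Let the objective be drawn from the Gaussian–kernel kriging model, let the budget $W$ grow geometrically, and guarantee every point order $W^p$ replications, $0\le p<1$. We prove that, in every dimension, an interior minimizer is almost surely located with error $W^{-a(p)+o(1)}$, where $a(p)=\max\{1/2-p/4,\ p/2\}$. No other search rule brings its sampled points closer in exponent. The original choice $p=0$ thus attains the canonical exponent, with optimality gap $W^{-1+o(1)}$ from $O(\log W)$ points, and every $p\in(0,1)$ loses it.

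## 1 INTRODUCTION

When a simulation model is noisy, a kriging–based optimizer must decide both where to sample and how many replications to run. The two–stage algorithm TSSO (Quan et al. 2013) and its extension eTSSO separate these decisions. A search stage adds one point by maximizing the Expected Improvement (EI) of Jones et al. (1998). The point receives $r_{min}$ replications, and OCBA (Chen et al. 2000) then divides a batch among all sampled points. In eTSSO the batches grow geometrically, so a budget $W$ buys only $O(\log W)$ points.

Pedrielli and Ng (2015) study eTSSO as a sampling–controlled recursion (Pasupathy et al. 2018); see also Pedrielli et al. (2020). They state the canonical location error $W^{-1/2}$ when the growth factor at iteration $k$ is below $(1-1/k)^{-2/d}$, a condition that every fixed factor eventually violates. Their argument also uses density of the noise–free EI trajectory, which can fail for the Gaussian kernel (Yarotsky 2013).

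To our knowledge, the best guarantees for noisy EI with this kernel bound the optimality gap by $W^{-1/2}$ up to logarithms, which corresponds to location error $W^{-1/4}$. Wang et al. (2026) obtain this at finite budgets, for a fixed function and unknown variances, with order $W/\log W$ points. Calandriello et al. (2022) analyze variants that use few distinct points. Location errors close to $W^{-1/2}$ are known for stochastic approximation with purpose–built high–order differences (Fabian 1967, Polyak and Tsybakov 1990), but eTSSO contains no such device.

This paper asks whether $r_{min}$ should grow with the budget. The evidence so far suggests that it should. A growing initial sample repairs OCBA on a finite set (Wu and Zhou 2018), and a growing minimum is used to secure convergence of kriging search (Meng et al. 2022). We find the opposite for polynomial growth. With a minimum of order $W^p$, the location error has the exact exponent

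$$a(p)=\max\{1/2-p/4,\ p/2\},\tag{1}$$

which falls from $1/2$ at $p=0$ to $1/3$ at $p=2/3$. For $p=0$ the optimality gap is $W^{-1+o(1)}$, the square of the bounds above, whatever the dimension and the growth factor. Our results are asymptotic and hold for almost every sample path with an interior minimizer.

Two effects explain (1). A poorly estimated newcomer often looks best by a wide margin, and OCBA then spreads its batch almost evenly. This keeps replicating the points that the search has left behind. In turn, noise has put those points in general position, so they determine the gradient at the minimizer as well as a high–order difference formula would. Better initial estimates suppress the first effect.

Section 2 fixes the notation, and section 3 describes the model and the algorithm. Section 4 contains the results and proofs, and section 5 concludes.

## 2 NOTATION AND TERMINOLOGY

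Let $\mathbb X=[0,1]^d$, let $x^*$ minimize $f$ on $\mathbb X$, and put $\Delta(x)=f(x)-f(x^*)$. We write $B(x,\rho)$ for a Euclidean ball and $\partial_e$ for the derivative along $e$. The standard normal density and distribution function are $\phi$ and $\Phi$.

Positive constants $c,C$ may change from line to line. They never depend on the iteration, but may depend on the sample path unless called deterministic. We write $A_k\lesssim B_k$ if $A_k\le e^{o(k)}B_k$, uniformly in the points and functions involved. The total number of replications after iteration $k$ is $W_k$. We will have $\log W_k=\Theta(k)$, so $e^{o(k)}=W_k^{o(1)}$.

**Definition 1** (Convergence exponent) A positive sequence has *exponent* $a$ if it equals $W_k^{-a+o(1)}$.

## 3 PRELIMINARIES

### 3.1 Kriging Model

Let $K(x,y)=\tau^2\exp(-\sum_l\theta_l(x_l-y_l)^2)$, with reproducing kernel Hilbert space $\mathcal H$. The unit ball of $\mathcal H$ consists of entire functions that are uniformly bounded on bounded subsets of $\mathbb C^d$ (Steinwart et al. 2006). If $\ell$ is affine and $y\in\mathbb X$, then $\ell K(\cdot,y)$ is a combination of $K(\cdot,y)$ and its first derivatives in $y$. Its norm is therefore at most $C\max_{\mathbb X}|\ell|$.

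After iteration $k$, the points $X_1,\dots,X_k$ have replication counts $N_{ik}$ and sample means $\bar f_{ik}$. One replication at $x$ has variance $v(x)$. Put $\mathbf k(x)=(K(x,X_i))_i$ and $V=(K(X_i,X_j))_{ij}+\mathrm{diag}(v(X_i)/N_{ik})$. The predictor and its variance are

$$\hat f_k(x)=\mathbf k(x)^TV^{-1}\bar{\mathbf f},\qquad s_k^2(x)=\tau^2-\mathbf k(x)^TV^{-1}\mathbf k(x).$$

Define

$$\mathcal G_k=\Big\{g\in\mathcal H:\ \|g\|_{\mathcal H}^2+\sum_{i\le k}N_{ik}\,g(X_i)^2/v(X_i)\le1\Big\}.$$

By the Woodbury identity, the kriging standard deviation of any derivative $\partial f(x)$ is $\max_{g\in\mathcal G_k}\partial g(x)$. In particular, $s_k(x)=\max_{\mathcal G_k}g(x)$, which is non–increasing in $k$. We put

$$\gamma_k(x,e)=\max_{g\in\mathcal G_k}\partial_eg(x),\qquad\gamma_k(x)=\max_{\|e\|=1}\gamma_k(x,e).$$

The function that attains $s_k(x)$ touches $s_k$ from below at $x$, so $|\partial_es_k(x)|\le\gamma_k(x,e)$.

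Given an incumbent value $y_k$, let $u_k=(y_k-\hat f_k)/s_k$ and $EI_k=s_k\Psi(u_k)$, where $\Psi(u)=u\Phi(u)+\phi(u)$ is increasing. We have

$$u_+\le\Psi(u)\le u_++1,\qquad\tfrac16e^{-u^2}\le\Psi(-|u|)\le e^{-u^2/2};\tag{2}$$

the second pair follows from Lemma 3 of Yarotsky (2013). At an interior maximizer of $EI_k$,

$$\nabla\hat f_k=\psi(u_k)\nabla s_k,\qquad\psi:=\phi/\Phi.\tag{3}$$

Sampford (1953) shows that $-1<\psi'<0<\psi''$. The ratio $\psi''/|\psi'|=u+2\psi-1/(u+\psi)$ is asymptotic to $u$ at $+\infty$ and to $2|u|^{-3}$ at $-\infty$. Hence

$$\psi''(u)/|\psi'(u)|\ge c(1+|u|)^{-3}.\tag{4}$$

### 3.2 Two–Stage Algorithm

**Algorithm 1:** eTSSO with minimum sample size exponent $p\in[0,1)$

*Initialization:* Fix $X_1,\dots,X_{k_0}$ and a batch size $m_{k_0}$. Run $r_{min}$ replications at each point.

For $k=k_0+1,k_0+2,\dots$:

1. Select $X_k\in\arg\max_{\mathbb X}EI_{k-1}$. A repeated location counts as a new point.
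2. Bring every point up to at least $r_k=\lceil r_{min}m_{k-1}^p\rceil$ replications.
3. Let the *leader* $b$ have the lowest sample mean, and let $\delta_i$ be the excess of the $i$–th mean over it. Compute the OCBA weights
$$w_i=v(X_i)/\delta_i^2\quad(i\ne b),\qquad w_b=\Big(v(X_b)\sum_{i\ne b}w_i^2/v(X_i)\Big)^{1/2}.$$
Choose $m_k$ and set $n_{ik}=\lceil m_kw_i/\sum_lw_l\rceil$.
4. Run $n_{ik}$ further replications at each $X_i$, and refit the model.

For $p=0$ this is Algorithm 1 of Pedrielli and Ng (2015), with the mean and noise variances known and the additive term $c_0$ of their variance formula (10) set to zero. By a *search rule* we mean any non–anticipating replacement for step 1.

Let $X_k^*$ be the point with the lowest sample mean after step 4, and let $\hat x_k$ minimize $\hat f_k$ on $\mathbb X$. Put $E_k=\min_{i\le k}\|X_i-x^*\|$. Let $R_k\le R_k'$ be the two smallest of $\Delta(X_1),\dots,\Delta(X_k)$. All selections are measurable.

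The *margin* of iteration $k$ is $\zeta_k=\min_{i\ne b}\delta_i$. We have $c\zeta_k^{-2}\le w_b\le\sum_lw_l\le Ck\zeta_k^{-2}$. Therefore, for every $i$ including $b$,

$$\frac{c\,m_k}{k}\min\{1,\zeta_k^2/\delta_i^2\}\le n_{ik}\le1+Cm_k\min\{1,\zeta_k^2/\delta_i^2\}.\tag{5}$$

## 4 MAIN RESULTS

We work under three assumptions.

**Assumption 1** The objective $f$ is a centered Gaussian process with covariance $K$. The $l$–th replication at $X_i$ is $f(X_i)+v(X_i)^{1/2}Z_{il}$, where the $Z_{il}$ are independent standard normals, independent of $f$. The parameters $\tau,\theta$ and the function $v$ are known, and $0<v_-\le v\le v_+<\infty$.

Thus $\hat f_k$ and $s_k^2$ are the conditional mean and variance of $f$ given the history $\mathscr F_k$ at the end of iteration $k$.

**Assumption 2** The batch size $m_k$ depends only on earlier observations, and $c_-\le m_k/m_{k-1}\le c_+$ for deterministic $1<c_-\le c_+$.

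Hence $W_k=\Theta(m_k)$. The eTSSO rule $m_k=\lfloor m_{k-1}(1+v/(v+s^2))\rfloor$ satisfies this assumption when $m_{k_0}\ge2(1+\tau^2/v_-)$.

**Assumption 3** The incumbent is $y_k=\hat f_k(X_k^*)$, as in Quan et al. (2013). If $p=0$, it may instead be the lowest sample mean, as in Pedrielli and Ng (2015).

The minimizer is almost surely unique, because all increments of $f$ have positive variance (Kim and Pollard 1990, Lemma 2.6). **All pathwise statements below hold almost surely on the event that $x^*$ is interior, for all sufficiently large iteration numbers.** Lemmas 1–3 hold for every search rule.

**Lemma 1**

(i) The Hessian at $x^*$ is positive definite, and $c\|x-x^*\|^2\le\Delta(x)\le C\|x-x^*\|^2$ on $\mathbb X$.

(ii) Any sample mean of $N$ replications formed in iteration $k$ has error at most $C\sqrt{k/N}$.

(iii) We have $s_k\ge cW_k^{-1/2}$ with deterministic $c$, and $\sup_k\|\hat f_k\|_{C^3(\mathbb X)}<\infty$.

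(iv) For all $x\in\mathbb X$ and all derivatives $\partial$ of order at most two along unit vectors,
$$|\partial f(x)-\partial\hat f_k(x)|\le\tfrac k2\max_{g\in\mathcal G_k}\partial g(x)+W_k^{-1}.$$
In particular, $|f-\hat f_k|\le ks_k$.

*Proof.* A $C^2$ random field from $\mathbb R^d$ to $\mathbb R^d$ with bounded one–point densities almost surely has no degenerate zero (Azaïs and Wschebor 2009, Proposition 6.5). Applied to $\nabla f$, this gives (i). A union bound gives $|\sum_{l\le N}Z_{il}|\le C\sqrt{N\log(2iN)}$ for all $i,N$. Since $N\le e^{Ck}$, (ii) follows.

For (iii), note that $cW_k^{-1/2}K(\cdot,x)\in\mathcal G_k$. Also, $\|\hat f_k\|_{C^3}\le\mathbb E[\|f\|_{C^3}\mid\mathscr F_k]$, a convergent martingale.

For (iv), take a net of points and directions with mesh $e^{-Ck}$. The probability that some error on the net exceeds $k/2$ standard deviations is at most $e^{C'k-k^2/8}$, which is summable. The errors and standard deviations are Lipschitz uniformly in $k$, so the bound extends off the net. □

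The next lemma limits the information that OCBA can collect. Put

$$I_k=1+\sum_{i\le k}N_{ik}\Delta(X_i),\qquad t_k=R_k'+\sqrt{k/r_k}.$$

**Lemma 2** We have

$$n_{ik}\le1+Cm_k\min\{1,t_k^2/\Delta(X_i)^2\},\qquad I_k-I_{k-1}\le Ck(r_k+m_kt_k).\tag{6}$$

For unit $e$ and $x$ in a fixed neighborhood of $x^*$,

$$\gamma_k(x,e)\ge cI_k^{-1/2},\qquad\min\{E_k,\|\hat x_k-x^*\|\}\ge ck^{-2}I_k^{-1/2}.\tag{7}$$

*Proof.* Lemma 1(ii) gives $\zeta_k\le Ct_k$ and

$$\Delta(X_i)-Ct_k\le\delta_i\le\Delta(X_i)+C\sqrt{k/r_k}.\tag{8}$$

With (5), this proves the first part of (6). The second follows from $\Delta\min\{1,t^2/\Delta^2\}\le t$.

The function $g(x)=e\cdot(x-x^*)\,K(x,x^*)$ satisfies $g^2\le C\Delta$, so $cI_k^{-1/2}g\in\mathcal G_k$. This proves the first part of (7).

For $z=X_{k+1}$ or $z=\hat x_k$, the derivative $\partial_ef(z)$ is normal given $\mathscr F_k$. By Borel–Cantelli, $|\partial_ef(z)|\ge k^{-2}\gamma_k(z,e)$ eventually, for a fixed $e$. Since $\nabla f(x^*)=0$, we get $\|z-x^*\|\ge ck^{-2}I_k^{-1/2}$. Finally, $I_k$ is non–decreasing, and almost surely no $X_i$ is a critical point. □

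We now show that unreliable newcomers repeatedly spread the allocation. Call iteration $j$ *flat* if $\zeta_j\ge j^{-5}r_j^{-1/2}$. By (5) and (8), a flat iteration satisfies

$$n_{ij}\ge\frac{c\,j^{-12}m_j}{1+r_j\Delta(X_i)^2}\qquad(i\le j).\tag{9}$$

**Lemma 3** Suppose that, for some integer $B$, all but $o(k)$ of the indices $j\le k$ satisfy $\Delta(X_j)\le Br_j^{-1/2}$. This is automatic if $p=0$. Then, for each $\varepsilon>0$, at least $ck$ iterations in $[k,(1+\varepsilon)k]$ are flat.

*Proof.* Let $Y_i$ and $\tilde N_i$ be the sample means and counts at step 3 of iteration $j$. Condition on $f$ and on the history up to step 3 of iteration $j-1$. Then $Y_1,\dots,Y_{j-1}$ are independent normals, with standard deviations

$$c\sqrt{n_{i,j-1}}/\tilde N_i\le S_i\le Cr_j^{-1/2}.$$

Given also these means and $X_j$, the mean $Y_j$ is normal with standard deviation $S_j\ge cr_j^{-1/2}$. By Borel–Cantelli, $|Y_i-Y_l|\ge cj^{-4}S_i$ for all $i\ne l$. Thus $\zeta_j\ge cj^{-4}S_b\ge e^{-Cj}$.

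Call $j$ *lucky* if $Y_j\le f(x^*)-r_j^{-1/2}$. The leader's mean is then at least as low, so Lemma 1(ii) gives $\tilde N_b\le Cjr_j$ and $\Delta(X_b)\le C\sqrt{j/r_j}$.

If $b=j$, the iteration is flat. Otherwise, apply (5) and (8) to this point at iteration $j-1$. The minimum in (5) cannot equal 1, since $n_{b,j-1}\le Cjr_j=o(m_j/j)$. Hence $n_{b,j-1}\ge cj^{-2}m_jr_j\zeta_{j-1}^2$, and

$$\zeta_j\ge cj^{-6}\sqrt{m_j/r_j}\;\zeta_{j-1}\ge e^{cj}\zeta_{j-1}.$$

Since margins are at least $e^{-Cj}$, there is an $L$ such that any $L$ consecutive lucky iterations include a flat one.

The variables $r_j^{-1/2}\sum_{l\le r_j}Z_{jl}$ are independent standard normals. Runs of $L$ values below $-(B+1)/\sqrt{v_-}$ have positive limiting frequency. By hypothesis, all but $o(k)$ of these runs consist of lucky iterations. □

To study the search stage, we need two facts about polynomials. Fix a degree $D$ and let $\mathbf m(x)\in\mathbb R^M$ list the monomials of degree at most $D$. For $z_1,\dots,z_n\in\mathbb X$ and $0<\lambda\le1$, put

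$$q_l(x)=\mathbf m(x)^T\Big(\lambda^2\mathrm{Id}+\sum_{i<l}\mathbf m(z_i)\mathbf m(z_i)^T\Big)^{-1}\mathbf m(x).$$

The matrix determinant lemma and the arithmetic–geometric mean inequality give the familiar potential bound (compare Srinivas et al. 2010)

$$\sum_{l\le n}\log(1+q_l(z_l))\le M\log(1+n\lambda^{-2}).\tag{10}$$

Suppose that $\|g\|_{\mathcal H}\le1$ and $|g(z_i)|\le\lambda$ for $i<l$. Suppose also that $x$ and the $z_i$ lie in a ball of radius $2\lambda^{1/D}$ centered in $\mathbb X$. The degree–$D$ Taylor polynomial $P$ of $g$ has bounded coefficients and is within $C\lambda$ of $g$ on this ball. By Cauchy–Schwarz, $P(x)^2\le q_l(x)(C\lambda^2+\sum_{i<l}P(z_i)^2)$. Hence

$$|g(x)|\le C\lambda\big(1+\sqrt{nq_l(x)}\big),\tag{11}$$

with deterministic $C$ depending on $D$.

**Lemma 4** For each integer $L\ge1$ there is $n_L$ with the following property for all small $t>0$. Let $z_1,\dots,z_n$ lie in a subset of $\mathbb X$ of diameter at most $t^{1/L}$. Let $\|g_l\|_{\mathcal H}\le1$, $|g_l(z_l)|\ge t$, and $|g_l(z_i)|\le t^{1+1/L}$ for $i<l$. Then $n\le n_L$.

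*Proof.* Take $D=2L$ and $\lambda=t^{1+1/L}$, and suppose that $n=2LM+1$. By (11), $q_l(z_l)\ge ct^{-2/L}$. Then (10) gives $(2n/L)\log(1/t)\le4M\log(1/t)+C$, which fails for small $t$. □

Lemmas 5–7 concern the EI search. Call an iteration *regular* if $p>0$, or if $p=0$ and it is flat. Fix a small deterministic $\kappa>0$ such that $\min_iN_{ij}\ge e^{25\kappa j}$ at large regular $j$. At such $j$, Lemma 1 gives, for $g\in\mathcal G_j$ and $i\le j$,

$$\max\big\{|g(X_i)|,\ |y_j-f(x^*)-R_j|,\ \Delta(X_j^*)-R_j\big\}\le e^{-10\kappa j}.\tag{12}$$

Moreover, $u_j(X_j^*)\ge-j^7$. Indeed, this quantity is zero for the first incumbent, and (9) and Lemma 1 bound it for the second. By (2), $\max EI_j\ge cW_j^{-1/2}e^{-j^{14}}$, and therefore

$$u_j(X_{j+1})\ge-2j^7,\qquad\Delta(X_{j+1})\le R_j+e^{-10\kappa j}+3j^7s_j(X_{j+1}).\tag{13}$$

Call $j$ *good* if it is regular and $\|X_{j+1}-x^*\|\le e^{-\kappa j}$.

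**Lemma 5** All but $O(\sqrt k)$ of the regular iterations in $[k,2k]$ are good. Moreover, $\sup_{\mathbb X}\gamma_k\to0$ and $\hat f_k\to f$ in $C^2(\mathbb X)$.

*Proof.* Put $\omega=e^{-5\kappa k}$ and $A=2d+9$. Call a regular $j\in[k,2k]$ *exceptional* if $\Delta(X_{j+1})>\omega$ or $s_j(X_{j+1})>\omega$. The other regular iterations are good, so we count the exceptional ones.

*Step 1: at regular $j$ with $R_j\ge\omega/2$, we have $\max EI_j\ge k^{-A}R_j$.* Consider the points $X_j^*+2^{-l}\mathbf n$ in $\mathbb X$, where $0\le l\le j^2$, $\mathbf n\in\mathbb Z^d$ and $\|\mathbf n\|_\infty\le j$. There are $O(j^{d+2})$ of them, all $\mathscr F_j$–measurable. By Borel–Cantelli, $|f-\hat f_j|\le\beta s_j$ at each of them, where $\beta^2=2(d+4)\log j$.

Since $\Delta(X_j^*)\ge\omega/2$, one such point $x$ lies within $C\|X_j^*-x^*\|/j$ of $x^*$. By (12) and Lemma 1(i), $J:=y_j-f(x)\ge R_j/2$. As in Bull (2011),

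$$EI_j(x)\ge\max\{J-\beta s_j(x),\ s_j(x)\Psi(-\beta)\}\ge J\Psi(-\beta)/(2\beta).$$

The claim follows from (2).

*Step 2: a dichotomy.* Say that $j$ is *uncertain at* $z$ if $s_j(z)\ge k^{-A-2}(\Delta(z)+\omega)$. Let $j<j'$ be exceptional, and put $z=X_{j+1}$ and $z'=X_{j'+1}$. We claim that $j$ is uncertain at $z$ or at $z'$.

Suppose not. Then $\Delta(z)>\omega$ and $s_j(z)\le2k^{-A-2}\Delta(z)$, so (13) gives $R_j\ge\Delta(z)/2$. Step 1, (2), (12) and Lemma 1(iv) now give

$$y_j>\hat f_j(z),\qquad\Delta(z)\le(1-k^{-A}/2)R_j.$$

Since $s_{j'}\le s_j$, the same reasoning applies to $j'$. As $R_{j'}\le\Delta(z)$, we obtain $\Delta(z)-\Delta(z')\ge k^{-A}\Delta(z)/2$. On the other hand,

$$y_j-\hat f_j(z')\le EI_j(z')\le EI_j(z)\le y_j-\hat f_j(z)+s_j(z).$$

Hence $\Delta(z)-\Delta(z')\le(j+1)(s_j(z)+s_j(z'))\le12k^{-A-1}\Delta(z)$, a contradiction.

*Step 3: counting.* Group the exceptional iterations into consecutive disjoint pairs. By Step 2 and (12), the $l$–th pair supplies a point $z_l$ and a function $g_l$ of norm at most one with

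$$g_l(z_l)\ge k^{-A-2}(\Delta(z_l)+\omega),\qquad|g_l(z_i)|\le\omega^2\quad(i<l).$$

Cover $\mathbb X$ by the following sets, each with its own $t$:

- $O(\sqrt k)$ pieces of $\mathbb X\setminus B(x^*,1/k)$ of diameter at most $k^{-1/(2d)}$, with $t=k^{-A-5}$;
- the $O(\log k)$ shells $\rho^2\le\|x-x^*\|\le\rho$, for $\rho\in\{k^{-1},k^{-2},k^{-4},\dots\}$ and $\rho\ge\omega$, with $t=k^{-A-3}\max\{\rho^4,\omega\}$;
- the ball $B(x^*,\omega)$, with $t=k^{-A-3}\omega$.

Lemma 4 applies in each set with $L=2d(A+7)$. So there are $O(\sqrt k)$ pairs.

*Step 4: consistency.* At least $ck$ iterations in $[k,2k]$ are regular, by Lemma 3 if $p=0$. Hence $R_j\to0$. At regular non–exceptional $j$,

$$\max EI_j\le R_j+\omega^2+(j+1)\omega\to0.$$

Since $EI_j\ge s_j\Psi(-C/s_j)$, it follows that $\sup s_j\to0$. The functions in $\mathcal G_k$ are bounded in $C^2$, so $\sup\gamma_k\to0$ as well. Martingale convergence now gives $\hat f_k\to f$ on a countable dense set, and the $C^3$ bound upgrades this to $C^2$ convergence. □

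Next, simulation noise prevents the iterates from concentrating on a hypersurface. Let $\mathscr A_j$ be generated by $f$ and the history up to step 3 of iteration $j$. Let $\gamma_0=\tau(2\min_l\theta_l)^{1/2}$, the smallest prior standard deviation of a unit directional derivative.

**Lemma 6** There is a deterministic $C_1$ such that, on the event $\sup\gamma_j\le\gamma_0/2$, for all $z\in\mathbb X$ and $\eta\le1$,

$$Pr\big\{X_{j+1}\in B(z,\eta)\cap(0,1)^d,\ \max_i|\bar f_{ij}|\le j\ \big|\ \mathscr A_j\big\}\le e^{C_1j}\eta^{d-1/2}.$$

*Proof.* All constants in this proof are deterministic. Given $\mathscr A_j$, the function $s_j$ is fixed, and the $\bar f_{ij}$ are independent normals with variances at least $e^{-Cj}$.

For unit $e$, write $\partial_e\hat f_j(z)=\sum_i\alpha_i\bar f_{ij}$. The function $\sum_i\alpha_iK(\cdot,X_i)$ lies within $\gamma_0/2$ in $\mathcal H$ of the representer of $g\mapsto\partial_eg(z)$. That representer has norm at least $\gamma_0$, so $\sum_i|\alpha_i|\ge\gamma_0/(2\tau)$. It follows that $G=\nabla\hat f_j(z)$ has a density bounded by $e^{Cj}$.

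The incumbent is one of $j$ linear functions of the sample means. We fix one of them, at the cost of a factor $j$. When $\max_i|\bar f_{ij}|\le j$, both $|u_j|$ and the Lipschitz constant of $\nabla\hat f_j-\psi(u_j)\nabla s_j$ are at most $\Lambda=e^{Cj}$. This follows from $\|V^{-1}\|\le W_j/v_-$ and Lemma 1(iii). By (3), the event in question implies

$$\|G-\psi(U)\nabla s_j(z)\|\le\Lambda\eta,\qquad|U|\le\Lambda,\qquad U:=u_j(z).$$

Write $U=U_0+\xi\cdot G$ with $U_0$ independent of $G$, and condition on $U_0$. Rotate coordinates so that $\nabla s_j(z)=(w,0,\dots,0)$, where $0\le w\le\gamma_0/2$. Then $|G_2|,\dots,|G_d|\le\Lambda\eta$. For fixed values of these coordinates, $t=G_1$ must satisfy

$$|h(t)|\le\Lambda\eta,\qquad|u_0+\xi_1t|\le\Lambda,\qquad h(t):=t-w\psi(u_0+\xi_1t),$$

for some number $u_0$.

The derivative $h'$ is monotone. Where $|h'|<1/2$, we have $w|\xi_1\psi'|>1/2$, so $|\xi_1|\ge c$. There, (4) gives $|h''|\ge c\Lambda^{-3}$. The range of $t$ therefore splits into at most three intervals, on each of which $|h'|\ge1/2$ or $|h''|\ge c\Lambda^{-3}$. The admissible $t$ have measure at most $C\Lambda^2\sqrt\eta$. Multiplying by $(2\Lambda\eta)^{d-1}$ and by the density bound proves the lemma. □

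The following lemma is the key step: the early points determine the derivatives at $x^*$ with almost no amplification of error.

**Lemma 7** Fix $\varepsilon\in(0,1)$ and let $n$ be a large integer. If $\|g\|_{\mathcal H}\le1$ and $|g(X_i)|\le e^{-n}$ for all $i\le\varepsilon n$, then $g$ and its first two derivatives are bounded by $e^{-(1-\varepsilon)n}$ on $B(x^*,e^{-\varepsilon n})$.

*Proof.* *Step 1: from points to a ball.* Put $C_2=4C_1+2+\kappa$. Fix $L$, and let $k\le n\le Lk$ and $\eta=e^{-C_2k}$. We claim that some ball of radius $\eta$, centered within $e^{-\kappa k}$ of $x^*$, has the following property. If $\|g\|_{\mathcal H}\le1$ and $|g(X_i)|\le e^{-n}$ for $i\le2k+1$, then $|g|\le Cke^{-n}$ on the ball.

Take $D\ge L/\kappa$ and $\lambda=e^{-n}$. List the points $X_{j+1}$, $k\le j\le2k$, that lie within $e^{-\kappa k}$ of $x^*$. By Lemma 5 there are at least $ck$ of them. Let $q^{(j)}$ be the polynomial $q$ built from the listed points preceding $X_{j+1}$. It is $\mathscr A_j$–measurable and non–constant.

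In a fixed ball, the $\eta$–neighborhood of the zero set of a nonzero polynomial has volume at most $C\eta$, with $C$ depending only on the ball and the degree (Wongkew 1993). So the points of $\mathbb X$ within $\eta$ of $\{q^{(j)}=k\}$ can be covered by $C\eta^{1-d}$ balls of radius $\eta$.

The corresponding events of Lemma 6 have total probability at most $Ce^{2C_1k}\sqrt\eta\le Ce^{-k}$. This is summable over $j,n,k$. The side conditions of Lemma 6 hold eventually, by Lemmas 1 and 5. Thus no listed point $X_{j+1}$ is within $\eta$ of $\{q^{(j)}=k\}$.

By (10), only $O(k/\log k)$ listed points have $q^{(j)}(X_{j+1})\ge k$. For any other listed point, $q^{(j)}<k$ throughout $B(X_{j+1},\eta)$. Now (11) proves the claim.

*Step 2: from balls to the minimizer.* Let $h$ be an entire function of one variable. Suppose that $|h|\le1$ on $[-\eta,\eta]$, and $|h|\le Q$ on $|z|\le R$, where $Q\ge1$. Apply Hadamard's three circles theorem to $h(\eta(w+w^{-1})/2)$ on $1\le|w|\le R/\eta$. It gives $|h|\le Q^{1-\vartheta}$ on $|z|\le\rho$, provided that

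$$\eta\le\rho\le R/3,\qquad0<\vartheta\le\frac{\log(R/(3\rho))}{\log(R/\eta)}.$$

Applying this in each coordinate in turn gives the same statement for a real cube and complex polydiscs, with bound $Q^{1-\vartheta^d}$.

We iterate this estimate over scales, as in Wiener's test in potential theory. Put $\vartheta=\kappa/(2C_2)$ and choose $T$ with $(1-\vartheta^d)^T\le\varepsilon/4$. For $0\le l\le T$, let $j_l=2^l\lfloor\alpha n\rfloor$ and $\rho_l=e^{-\kappa j_l}$. Here $\alpha>0$ is so small that $2j_T+1\le\varepsilon n$ and $\rho_T\ge e^{-\varepsilon n/4}$.

Step 1 with $k=j_l$ gives a real cube of half–side $e^{-C_2j_l}/\sqrt d$, centered within $\rho_l$ of $x^*$, on which $|g|\le\sigma:=Cne^{-n}$. Let $Q_l$ be the maximum of $\max\{1,|g|/\sigma\}$ on the polydisc of radius $\rho_l$ about $x^*$.

Use the estimate above at the center of the cube, with $R=\rho_{l-1}/2$ and $\rho=2\rho_l$. The ratio of logarithms tends to $\kappa/(2C_2-\kappa)>\vartheta$, so $Q_l\le Q_{l-1}^{1-\vartheta^d}$. Since $Q_0\le e^n$, we get $Q_T\le e^{\varepsilon n/4}$. Cauchy's estimates then bound $g$ and its first two derivatives by $Cne^{-(1-3\varepsilon/4)n}$ on $B(x^*,\rho_T/2)$. □

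We can now state the two main results. The first shows that the limit (1) is imposed by the allocation stage.

**Theorem 1** (Limit for every search rule) Under Assumptions 1–2, let step 1 use any search rule, and let $a>a(p)$. Almost surely on the event that $x^*$ is interior, $E_k>W_k^{-a}$ for infinitely many $k$.

*Proof.* Summing (6) gives

$$I_k\lesssim W_k^{2a(p)}+\max_{k_0<j\le k}W_jR_j'.\tag{14}$$

Suppose that $E_k\le W_k^{-a}$ for all large $k$. Let $\beta=\limsup\log I_k/(2\log W_k)$. By (7), $a\le\beta\le1/2$.

Let $X_j$ be the closest to $x^*$ among the first $k$ points. Then $j\to\infty$ with $k$, and (7) gives $W_j^{-\beta-o(1)}\le E_j=E_k\le W_k^{-a}$. Thus $W_j\gtrsim W_k^{a/\beta}$. Two sampled points lie within $E_{j-1}\le CW_j^{-a}$ of $x^*$, so $R_k'\lesssim W_k^{-2a^2/\beta}$.

By (14), $2\beta\le\max\{2a(p),\,1-2a^2/\beta\}$. Since $\beta>a(p)$, this forces $1\ge2\beta+2a^2/\beta\ge4a$. But $a>a(p)\ge1/3$, a contradiction. □

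**Theorem 2** (Convergence exponent of Algorithm 1) Under Assumptions 1–3, almost surely on the event that $x^*$ is interior,

$$\|\hat x_k-x^*\|=W_k^{-a(p)+o(1)},\qquad E_k=W_k^{-a(p)+o(1)},\qquad\Delta(\hat x_k)=W_k^{-2a(p)+o(1)}.$$

The errors $\|X_k-x^*\|$ also have exponent $a(p)$ along a set of iterations of positive lower density.

*Proof.* *Step 1: reduction to the gradient.* Let $\alpha=1/2$ if $p=0$, and $\alpha=p/2$ otherwise. For $i\le k/2$ we have $N_{ik}\gtrsim W_k^{2\alpha}$. This follows from Lemma 3 and (9) if $p=0$, and from $N_{ik}\ge r_k$ otherwise. By Lemma 7, for every fixed $\varepsilon>0$, each $g\in\mathcal G_k$ and its first two derivatives are $\lesssim W_k^{-\alpha}$ on $B(x^*,e^{-\varepsilon k})$.

For good $k$ and unit $e$, equations (3), (7), (13) and Lemma 1(iv) give

$$|\partial_ef(X_{k+1})|\lesssim\gamma_k(X_{k+1},e).\tag{15}$$

The bound on second derivatives gives $|\gamma_k(X_{k+1})-\gamma_k(x^*)|\lesssim W_k^{-\alpha}\|X_{k+1}-x^*\|$. Also, $C^2$ convergence gives $\|\hat x_k-x^*\|\le C\|\nabla\hat f_k(x^*)\|$. Since the Hessian is nonsingular, we conclude that

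$$\|\hat x_k-x^*\|\lesssim\gamma_k(x^*),\qquad\|X_{k+1}-x^*\|\lesssim\gamma_k(x^*)\quad\text{for good }k.\tag{16}$$

Each window $[k,(1+\varepsilon)k]$ contains at least $ck$ good iterations. Hence $R_k'\lesssim W_k^{-2\alpha}$, and so $R_k'\le Cr_k^{-1/2}$. Then (14) gives $I_k\lesssim W_k^{2a(p)}$, and (7) proves all the lower bounds.

By (16), it remains to show that $\gamma_k(x^*)\lesssim W_k^{-a(p)}$. This is already proved if $p=0$ or $p\ge2/3$, where $\alpha=a(p)$. From now on, let $0<p<2/3$.

*Step 2: the replication counts.* All but $o(k)$ iterations are good, and these have $\Delta(X_{j+1})\lesssim W_j^{-p}$. So Lemma 3 applies. Put

$$\bar N_k(x)=r_k+\frac{m_k}{1+r_k\Delta(x)^2},\qquad h_k=(r_k+m_k/r_k)^{-1/2}\le CW_k^{-1/4}.$$

The sequences $r_k$, $m_k$ and $m_k/r_k$ all grow geometrically, so $\bar N_j\le Ce^{-c(k-j)}\bar N_k$ for $j\le k$. From (6) and (9), for each fixed $\varepsilon>0$,

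$$N_{ik}\lesssim\bar N_k(X_i)\quad(i\le k),\qquad N_{ik}\gtrsim\bar N_k(X_i)\quad(i\le(1-\varepsilon)k).\tag{17}$$

Since $\bar N_k\ge ch_k^{-2}$, Lemma 7 improves the derivative bounds of Step 1 from $W_k^{-\alpha}$ to $h_k$.

Let $\ell_g$ be the first–order Taylor polynomial of $g\in\mathcal G_k$ at $x^*$. Then

$$|\ell_g(X_i)|\lesssim\bar N_k(X_i)^{-1/2}\qquad(i\le(1-\varepsilon)k).\tag{18}$$

To see this, note that $h_k\Delta\le C\bar N_k^{-1/2}$. Inside $B(x^*,e^{-\varepsilon'k})$, use (17) and $|g-\ell_g|\lesssim h_k\Delta$. Outside it, use $|\ell_g|\lesssim h_k\le Ce^{2\varepsilon'k}h_k\Delta$. Then let $\varepsilon'\to0$.

*Step 3: uncertainty contracts in every direction.* The function $\tilde g=\ell_gK(\cdot,x^*)/\tau^2$ has the same gradient as $g$ at $x^*$. It satisfies $|\tilde g|\le|\ell_g|$ and $\|\tilde g\|_{\mathcal H}\lesssim h_k$. By (17) and (18), $e^{ck}\tilde g\in\mathcal G_j$ for $j\le(1-\varepsilon)k$. Hence, for all $e$,

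$$\gamma_k(x^*,e)\le e^{-ck}\gamma_j(x^*,e)\qquad(j\le(1-\varepsilon)k).\tag{19}$$

For good $j$ and unit $e$, we also have $|\gamma_j(X_{j+1},e)-\gamma_j(x^*,e)|\lesssim h_j^2\lesssim W_j^{-1/2}$. By (7), therefore,

$$\gamma_j(X_{j+1},e)=(1+o(1))\gamma_j(x^*,e)\gtrsim W_j^{-a(p)}.\tag{20}$$

*Step 4: the iterates spread in every direction.* Fix a small $\varepsilon>0$. We claim that every affine $\ell$ with unit gradient satisfies

$$|\ell(X_{j+1})|\ge W_k^{-a(p)-\varepsilon}\quad\text{for some good }j\text{ with }W_k\le W_j\le W_k^{1+\varepsilon/2}.\tag{21}$$

Suppose not. For a fixed $n$, choose good $j_0<\dots<j_n$ in this range, spaced at least $ck$ apart, and put $z_l=X_{j_l+1}$. Among affine functions with unit gradient, let $\ell_l$ minimize $\max_{i\le l}|\ell_l(z_i)|$. By supposition, the minimum is below $W_k^{-a(p)-\varepsilon}$.

Put $e_l=[\nabla^2\hat f_{j_l}(z_l)]^{-1}\nabla\ell_l$, which has length $\Theta(1)$. For each deterministic choice of indices, $e_l$ and $z_l$ are $\mathscr F_{j_l}$–measurable. There are $O(k^{n+1})$ choices, so Borel–Cantelli gives

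$$|\partial_{e_l}f(z_l)|\ge k^{-n-3}\gamma_{j_l}(z_l,e_l).$$

By (15), (19) and (20), $|\partial_{e_l}f(z_{l+1})|$ is exponentially smaller than this bound.

Both $\|z_{l+1}-z_l\|$ and $\|\nabla^2(f-\hat f_{j_l})(z_l)\|$ are $\lesssim h_{j_l}$. By Taylor's formula, $\ell_l(z_{l+1})-\ell_l(z_l)$ therefore differs from $\partial_{e_l}f(z_{l+1})-\partial_{e_l}f(z_l)$ by $\lesssim W_{j_l}^{-1/2}$. Using (20), we obtain

$$|\ell_l(z_{l+1})|\gtrsim W_k^{-a(p)-\varepsilon/4}.$$

Apply Lemma 4 to the points $z_{l+1}$ and the functions $c\,\ell_lK(\cdot,x^*)$, with $t=W_k^{-a(p)-\varepsilon/2}$. The required $L$ does not depend on $n$, so a large $n$ gives a contradiction. This proves (21).

*Step 5: improving the exponent.* Suppose that $\gamma_k(x^*)\lesssim W_k^{-a}$ for some $a\in[1/4,a(p)]$. By Step 2, this holds for $a=1/4$.

Choose $k'$ with $W_{k'}=\Theta(W_k^{p/(4a)})$, and apply (21) at $k'$. Since $p/(4a)\le p<1$, the points involved have indices below $(1-c)k$. By (16), they satisfy $\Delta\lesssim W_k^{-p/2}$, so (18) gives $|\ell_g|\lesssim W_k^{-1/2}$ at each of them. Letting $\varepsilon\to0$ in (21), we get $\|\nabla g(x^*)\|\lesssim W_k^{-1/2}W_{k'}^{a(p)}$.

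We may therefore replace $a$ by

$$F(a)=\frac12-\frac{p\,a(p)}{4a}.$$

The map $F$ is increasing, and $F(a)-a=(a(p)-a)(a-p/4)/a$. Its iterates from $1/4$ thus increase to $a(p)$. □

## 5 CONCLUSIONS

With a fixed $r_{min}$, eTSSO locates an interior minimizer with the canonical exponent $1/2$, for every geometric growth factor and in every dimension. It does so because noisy newcomers repeatedly mislead OCBA into replicating distant points. A minimum sample size of order $W^p$ lowers the exponent to exactly $a(p)$, and no other search rule restores it for the sampled points.

The results determine exponents only, and the subpolynomial factors may matter at practical budgets. They concern the kriging minimizer and the sampled points, and give no rate for the point with the lowest sample mean. Estimated parameters, boundary minimizers, and the version of EI that uses the noise–free kriging variance (Quan et al. 2013) are not covered.

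## REFERENCES

Azaïs, J.-M., and M. Wschebor. 2009. *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bull, A. D. 2011. "Convergence rates of efficient global optimization algorithms". *Journal of Machine Learning Research* 12:2879–2904.

Calandriello, D., L. Carratino, A. Lazaric, M. Valko, and L. Rosasco. 2022. "Scaling Gaussian process optimization by evaluating a few unique candidates multiple times". In *Proceedings of ICML*.

Chen, C.-H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation budget allocation for further enhancing the efficiency of ordinal optimization". *Discrete Event Dynamic Systems* 10:251–270.

Fabian, V. 1967. "Stochastic approximation of minima with improved asymptotic speed". *Annals of Mathematical Statistics* 38:191–200.

Jones, D. R., M. Schonlau, and W. J. Welch. 1998. "Efficient global optimization of expensive black-box functions". *Journal of Global Optimization* 13:455–492.

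Kim, J., and D. Pollard. 1990. "Cube root asymptotics". *Annals of Statistics* 18:191–219.

Meng, Q., S. Wang, and S. H. Ng. 2022. "Combined global and local search for optimization with Gaussian process models". *INFORMS Journal on Computing* 34:622–637.

Pasupathy, R., P. Glynn, S. Ghosh, and F. S. Hashemi. 2018. "On sampling rates in simulation-based recursions". *SIAM Journal on Optimization* 28:45–73.

Pedrielli, G., and S. H. Ng. 2015. "Kriging-based simulation-optimization: a stochastic recursion perspective". In *Proceedings of the 2015 Winter Simulation Conference*.

Pedrielli, G., S. Wang, and S. H. Ng. 2020. "An extended two-stage sequential optimization approach: properties and performance". *European Journal of Operational Research* 287:929–945.

Polyak, B. T., and A. B. Tsybakov. 1990. "Optimal order of accuracy of search algorithms in stochastic optimization". *Problems of Information Transmission* 26:126–133.

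Quan, N., J. Yin, S. H. Ng, and L. H. Lee. 2013. "Simulation optimization via kriging: a sequential search using expected improvement with computing budget constraints". *IIE Transactions* 45:763–780.

Sampford, M. R. 1953. "Some inequalities on Mill's ratio and related functions". *Annals of Mathematical Statistics* 24:130–132.

Srinivas, N., A. Krause, S. Kakade, and M. Seeger. 2010. "Gaussian process optimization in the bandit setting: no regret and experimental design". In *Proceedings of ICML*.

Steinwart, I., D. Hush, and C. Scovel. 2006. "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels". *IEEE Transactions on Information Theory* 52:4635–4643.

Wang, S., J. Xia, H. Wang, and S. H. Ng. 2026. "Principled design of expected improvement for continuous simulation optimization". arXiv:2610.18434.

Wongkew, R. 1993. "Volumes of tubular neighbourhoods of real algebraic varieties". *Pacific Journal of Mathematics* 159:177–184.

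Wu, D., and E. Zhou. 2018. "Analyzing and provably improving fixed budget ranking and selection algorithms". arXiv:1811.12183.

Yarotsky, D. 2013. "Examples of inconsistency in optimization by expected improvement". *Journal of Global Optimization* 56:1773–1790.
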